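\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\CS}{\mathit{CS}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Impact of Added Bandwidth on Linear Spectrum Sharing Markets with Overlapping Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulators meet the demand for wireless service partly by widening shared bands. Mu, Xie, Kadota, and Berry observed numerically that this can lower social welfare when two service providers (SPs) have partially overlapping coverage. We determine how large the loss can be in their Cournot model, which has linear demand and latency, and in its extension to $n$ SPs with arbitrary coverage. Assuming that the new equilibrium is one serving the most users, as is automatic when it is unique, we find the exact worst-case welfare ratio for every $n$ and every expansion factor of the band. An arbitrarily small expansion can divide welfare by nearly $(3n+1)/4$. The smallest expansion factor that never lowers welfare is $(5+3\sqrt{13})/8\approx1.977$ for two SPs and grows like $n^2/4$. For arbitrary equilibria we give a bound that depends only on local interference and is tight up to a constant factor.
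\end{abstract}

\section{Introduction}
A wider shared band lowers the congestion caused by any given traffic. It also changes the traffic that competing service providers (SPs) choose to carry, and this second effect can outweigh the first.

Mu, Xie, Kadota, and Berry \cite{mu} found that geography alone can produce such a reversal. Each of their two SPs covers a dedicated area and an area of overlap. The overlap is left unserved when the band is narrow. Once the band is wide enough the SPs enter it, and in numerical examples revenue, consumer surplus, and social welfare then fall. This form of Braess's paradox raises two questions that the examples do not answer. How much welfare can be lost? And how much bandwidth must a regulator add, without knowing where the customers are, to be sure that none is lost?

We answer both questions for the model of \cite{mu} and for its extension to $n$ SPs with arbitrary coverage, keeping demand and latency linear. Call an equilibrium \emph{maximal} if no other equilibrium at the same bandwidth serves more users. With two SPs the equilibrium is unique and hence maximal. We obtain the following results.
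\begin{itemize}[leftmargin=0.15in]
\item Suppose the bandwidth is multiplied by $r>1$ and the new equilibrium is maximal. The supremum of old welfare divided by new welfare is exactly $\max\{1,B_n(r)\}$, where
\begin{equation}\label{eq:B}
B_n(r)=\frac{(n+1)^2(4r+3n-3)}{4(2r+n-1)^2}.
\end{equation}
The examples that approach this value have a unique equilibrium at every bandwidth.
\item In the two-SP model of \cite{mu}, added bandwidth can therefore destroy any fraction of welfare below $3/7$, but no more than $3/7$, and doubling the band never lowers welfare. With ten SPs, even a $27$-fold expansion can lower it.
\item If the new equilibrium is maximal, or is reached from the old one by profitable unilateral moves, then more users are served. Welfare is divided by at most $(3n+1)/4$ and total revenue by at most $(n+1)/2$, and both constants are best possible. Consumer surplus can be divided by an arbitrarily large number, for every $r>1$.
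\item For arbitrary equilibria the welfare ratio is at most $\max\{1,9\lambda^2/(4r)\}$, where $\lambda\le n$ measures how many SPs interfere with one another locally. This order cannot be improved.
\end{itemize}

Among related work, \cite{mu} is the closest, and it gives no bound on the size or range of the paradox. Its Cournot framework comes from \cite{berry}. Nguyen et al.\ \cite{nguyen} exhibit and quantify a welfare loss from adding unlicensed spectrum to a licensed band, under price competition with common coverage. Perakis and Sun \cite{perakis} compare Cournot equilibria under congestion with the social optimum. Bounds on Braess's paradox are also known for selfish routing \cite{rt} and for wireless transmission games \cite{dinitz}. The worst-case approach to comparative statics in Cournot markets is due to Harks and von Falkenhausen \cite{harks}. They show that in multimarket oligopolies with affine prices and convex private costs, positive price shocks cost at most $1/4$ of total profit and $1/6$ of welfare, for any number of firms. In our setting the SPs impose congestion on each other, and the fraction lost can tend to one as $n$ grows.

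We use two existing ideas. The first is a potential function \cite{ms}, which extends the one in \cite{mu}. The second, from Bramoull\'e, Kranton, and D'Amours \cite{bkd}, is that a quadratic potential of this kind is proportional to aggregate play at equilibrium, which makes the highest aggregate play monotone in the strength of interaction. Our work lies in passing from aggregate play to a sharp comparison of welfare.

\section{Market Model}
There are $n\ge2$ SPs, each with one access point (AP), sharing a band of width $W>0$. Customers are non-atomic and are grouped by the nonempty set $S\subseteq\{1,\dots,n\}$ of SPs that cover them. We call $S$ a \emph{sub-market} if its mass $m_S$ is positive, and we assume there is at least one. Sums over $S$ and $T$ range over sub-markets.

SP $i$ chooses a quantity $x_{iS}\ge0$ in each sub-market $S\ni i$. Write
\[
X_S=\sum_{i\in S}x_{iS},\qquad y_i=\sum_{S\ni i}x_{iS},\qquad Y=\sum_i y_i,
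\]
and require $X_S\le m_S$. The delivered price in $S$ is $1-X_S/m_S$. Two users congest each other when some AP has both in range, so the latency cost in $S$ is
\begin{equation}
l_S=\frac1W\sum_{T:\,T\cap S\ne\emptyset}X_T.
\end{equation}
The revenue of SP $i$ and the consumer surplus are
\[
R_i=\sum_{S\ni i}x_{iS}\Bigl(1-\frac{X_S}{m_S}-l_S\Bigr),\qquad
\CS=\sum_S\frac{X_S^2}{2m_S}.
\]
Total revenue is $R=\sum_iR_i$ and social welfare is $\SW=R+\CS$. An equilibrium is a pure Nash equilibrium of the game with payoffs $R_i$.

Three remarks on the model will be useful.
\begin{enumerate}
\item For $n=2$ it is the model of \cite{mu}, whose sub-markets $A\backslash B$, $AB$, and $B\backslash A$ are our $\{1\}$, $\{1,2\}$, and $\{2\}$.
\item Scaling the masses, the quantities, and $W$ by a common factor preserves prices and equilibria, and scales $R$ and $\CS$ by that factor. The normalization $\sum_Sm_S=1$ of \cite{mu} thus has no effect on ratios, and we drop it.
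\item Every user of an SP in $S$ contributes to $l_S$. Hence
\begin{equation}\label{eq:load}
\sum_{j\in S}y_j\le Wl_S\le Y.
\end{equation}
\end{enumerate}

\section{Main Results}
We begin with properties of a single equilibrium and then compare equilibria at two bandwidths. In each comparison, unprimed symbols refer to an equilibrium $\bx$ at bandwidth $W$. Primed symbols refer to an equilibrium $\bx'$ of the same market at bandwidth $W'=rW$.

\subsection{Equilibrium}
Any two sub-markets of SP $i$ intersect, so
\[
\frac{\partial R_i}{\partial x_{iS}}=1-\frac{X_S+x_{iS}}{m_S}-l_S-\frac{y_i}W,
\]
and $R_i$ is strictly concave in the quantities of SP $i$. The derivative is negative when $X_S=m_S$, so that constraint never binds at an equilibrium. The equilibria are therefore exactly the vectors $\bx\ge0$ with
\begin{equation}\label{eq:kkt}
\frac{X_S+x_{iS}}{m_S}+l_S+\frac{y_i}W\ge1\qquad(i\in S),
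\end{equation}
where equality holds whenever $x_{iS}>0$. In particular $Y>0$. Define
\begin{gather*}
D=\sum_S\frac{X_S^2+\sum_{i\in S}x_{iS}^2}{m_S},\\
C=\sum_SX_Sl_S,\qquad E=\frac1W\sum_iy_i^2.
\end{gather*}
The function $\Phi_W=Y-(D+C+E)/2$ has the partial derivatives displayed above, so it is an exact potential. It attains a maximum on the whole orthant $\bx\ge0$, because $D$ is positive definite and $C,E\ge0$ there. Every maximizer satisfies \eqref{eq:kkt}, so an equilibrium exists.

Multiplying \eqref{eq:kkt} by $x_{iS}$ and summing gives, at every equilibrium,
\begin{equation}\label{eq:Y}
Y=D+C+E,\qquad R=\sum_S\sum_{i\in S}\frac{x_{iS}^2}{m_S}+E.
\end{equation}
Thus $\Phi_W=Y/2$ at equilibrium, and \emph{the maximal equilibria are exactly the maximizers of $\Phi_W$ on the orthant}.

Next we decompose welfare. Put
\begin{gather*}
Q_S=\frac{|S|\,m_S}{|S|+1},\qquad \theta_S=\frac{|S|+2}{2(|S|+1)},\\
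\kappa=\frac{n+2}{2(n+1)},\qquad \eta=\frac34-\kappa=\frac{n-1}{4(n+1)}.
\end{gather*}
Here $Q_S$ is the Cournot quantity in $S$ without congestion, and $\frac12<\kappa\le\theta_S\le\frac34$. Define the nonnegative quantities
\begin{align*}
V&=\sum_S\frac1{m_S}\Bigl(\sum_{i\in S}x_{iS}^2-\frac{X_S^2}{|S|}\Bigr),\\
H&=\sum_S(\theta_S-\kappa)\frac{X_S^2}{Q_S}.
\end{align*}
Then $D=\sum_SX_S^2/Q_S+V$, and \eqref{eq:Y} yields
\begin{align}
\SW&=\sum_S\theta_S\frac{X_S^2}{Q_S}+V+E\label{eq:sw1}\\
&=\kappa(Y-C)+(1-\kappa)(E+V)+H.\label{eq:sw2}
\end{align}

\begin{lemma}\label{lem:basic}
At every equilibrium, with $\rho=Y/W$,
\begin{enumerate}[label=(\alph*)]
\item $\rho Y/n\le E\le C\le\rho Y$ and $\rho\le n/2$;
\item $(1-2l_S)Q_S\le X_S\le Q_S$ for every $S$;
\item $Y/(n+1)\le R\le Y/2$;
\item $H\le\eta Y(1-2\rho/n)$;
\item $Y\bigl(\kappa-\frac\rho2\bigr)\le\SW-H\le Y\bigl(\kappa-\frac{\rho}{n(n+1)}\bigr)$.
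\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first inequality is Cauchy--Schwarz. The next two follow from $y_i/W\le l_S\le\rho$ for $i\in S$, on multiplying by $x_{iS}$ and summing. If $x_{iS}>0$, equality in \eqref{eq:kkt} gives $2y_i/W\le1$. Hence $\rho\le n/2$.

(b) Averaging \eqref{eq:kkt} over $i\in S$ gives $X_S/Q_S+2l_S\ge1$. Also $X_S+x_{iS}\le m_S$ for each $i\in S$, by equality in \eqref{eq:kkt} if $x_{iS}>0$ and by feasibility otherwise. Averaging gives $X_S\le Q_S$.

(c) Insert $\sum_ix_{iS}^2\le X_S^2\le n\sum_ix_{iS}^2$ and $E\le C\le nE$ into \eqref{eq:Y}.

(d) We have $H\le\eta D$ and $D\le Y-2E$. Now use (a).

(e) The lower bound follows from \eqref{eq:sw2}, (a), $V\ge0$, and $\kappa-(1-\kappa)/n=\frac12$.

For the upper bound we first estimate $V$. If $x_{iS}>x_{jS}$, then \eqref{eq:kkt} is tight for $i$, so $(x_{iS}-x_{jS})/m_S\le(y_j-y_i)/W$. It follows that $(x_{iS}-x_{jS})^2/m_S\le x_{iS}y_j/W$. By \eqref{eq:load}, the term of $V$ belonging to $S$ is
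\[
\sum_{\{i,j\}\subseteq S}\frac{(x_{iS}-x_{jS})^2}{|S|\,m_S}
\le\frac1{|S|}\sum_{i\in S}x_{iS}\Bigl(l_S-\frac{y_i}W\Bigr).
\]
The summands on the right are nonnegative, so $V\le C-E$. Then \eqref{eq:sw2} gives $\SW-H\le\kappa Y-(2\kappa-1)C$. Finally, $2\kappa-1=1/(n+1)$ and $C\ge\rho Y/n$.
\end{proof}

Our main examples are \emph{star markets}. These consist of a common sub-market $\{1,\dots,n\}$ of mass $M>0$ and dedicated sub-markets $\{i\}$ of masses $m_i\ge0$. They arise from $n$ equal disks centered on a small circle, when the customers lie in the regions covered by one disk or by all of them.

Let $Wa_i$ and $Wu_i$ be the dedicated and common quantities of SP $i$. Put
\[
s_i=\frac{m_i}{m_i+W},\qquad\gamma=\frac WM,\qquad p_i=u_i+\sum_ju_j.
\]
In the common sub-market, \eqref{eq:kkt} reads
\begin{equation}\label{eq:star1}
(1+\gamma)p_i+a_i+\sum_ja_j\ge1,
\end{equation}
with equality if $u_i>0$. Applying this to a largest $u_i$ shows that all $p_i<1$. The conditions for the dedicated sub-markets then give
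\begin{equation}\label{eq:star2}
a_i=s_i(1-p_i)/2.
\end{equation}

\begin{lemma}\label{lem:star}
(a) A star market with all $m_i=m>0$ has a unique equilibrium. Let $s=m/(m+W)$, $W_0=(n-1)m/2$, and $\zeta=1-(n+1)s/2$. Then $u_i=p/(n+1)$ and $a_i=s(1-p)/2$, where
\[
p=\begin{cases}0,&W\le W_0,\\ \zeta/(\zeta+\gamma),&W>W_0.\end{cases}
\]
(b) Every market with $n=2$ has a unique equilibrium.
\end{lemma}
Part (b) is stated in \cite[Theorem~1]{mu} and proved there for equal dedicated masses. We include a proof because we apply it to unequal masses as well.
\begin{proof}
(a) Fix an equilibrium and substitute \eqref{eq:star2} for the single term $a_i$ in \eqref{eq:star1}. The left side becomes $(1+\gamma-s/2)u_i$ plus a quantity independent of $i$. So $u_i>u_j$ would contradict equality for $i$, and all $p_i$ have a common value $p<1$. Now \eqref{eq:star1} says that $\gamma p\ge\zeta(1-p)$, with equality if $p>0$. The claim follows because $\zeta>0$ exactly when $W>W_0$.

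(b) Without a common sub-market the SPs solve independent strictly concave problems. Otherwise put $P_i=1-p_i>0$ and $e_i=1+\gamma-s_i>0$. By \eqref{eq:star2}, condition \eqref{eq:star1} becomes
\begin{equation}\label{eq:two}
e_iP_i-s_jP_j/2\le\gamma\qquad(\{i,j\}=\{1,2\}),
\end{equation}
with equality if $u_i>0$. This is a linear complementarity problem in $(u_1,u_2)$ with the symmetric matrix
\[
\begin{bmatrix}2e_1-s_2/2&e_1-s_2\\ e_2-s_1&2e_2-s_1/2\end{bmatrix},
\]
whose determinant is $3(e_1e_2-s_1s_2/4)$. If $e_1e_2>s_1s_2/4$, the diagonal entries have the same sign and cannot both be negative. The matrix is then positive definite, so the solution is unique.

Suppose $e_1e_2\le s_1s_2/4$. Two equalities in \eqref{eq:two} would give $e_iP_i>s_jP_j/2$ for both $i$, and multiplying these gives a contradiction. So at most one $u_i$ is positive. If $u_i>0=u_j$, then $P_i<P_j$, and hence $e_i>s_j/2$. This can hold for at most one index $i$. Moreover
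\[
e_i-s_j/2-\gamma=(2e_i-s_j/2)u_i>0,
\]
which determines $u_i$ and shows that $(0,0)$ violates \eqref{eq:two}.
\end{proof}

\subsection{Social Welfare}
\begin{theorem}[Exact worst-case welfare ratio]\label{thm:main}
Let $n\ge2$ and $r>1$. In every market with $n$ SPs, every equilibrium at $W$ and every maximal equilibrium at $rW$ satisfy
\begin{equation}\label{eq:main}
\SW\le\max\{1,B_n(r)\}\,\SW',
\end{equation}
with $B_n$ as in \eqref{eq:B}. For each $n$ and $r$ this factor is best possible, even among markets with a unique equilibrium at every bandwidth.

In particular, $\SW'\ge\SW$ holds in all these comparisons if and only if $r\ge r_n^\star$, where
\[
r_n^\star=1+\frac{n+1}8\Bigl(n-3+\sqrt{n^2+6n-3}\Bigr).
\]
\end{theorem}
\begin{proof}
We first describe the idea. In a star market just below $W_0$, the SPs are local monopolists. Just above $W_0$, a very large common sub-market draws away almost all of their traffic, and congestion consumes most of its value. For the upper bound, the potential shows that $Y'$ is large compared with $Y$, and Lemma~\ref{lem:basic} converts users into welfare. The conversion leaves the term $H$ undetermined. We show that when the wider band is lightly loaded, most of $H$ is present at both bandwidths and cancels.

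Set $\eps=2(r-1)/(n+1)$. Then $B_n(r)=\beta(\eps)$, where
\begin{equation}\label{eq:beta}
\beta(\eps)=\frac{n+1}{2(1+\eps)}+\frac{n-1}{4(1+\eps)^2}.
\end{equation}
This function is strictly decreasing and equals $1$ at
$\eps^\star=(n-3+\sqrt{n^2+6n-3})/4$, which corresponds to $r_n^\star$. So the last assertion follows from the first two.

\smallskip
{\it Lower bound}: Take the market of Lemma~\ref{lem:star}(a) with $m$ fixed. Choose $W'$ slightly above $W_0$, so that $W=W'/r\le W_0$. At $W$ we have $u_i=0$ and $a_i=s/2$, and hence
\begin{equation}\label{eq:before}
R=\frac{nWs}4,\qquad\CS=\frac{nWs(1-s)}8,
\end{equation}
whatever the value of $M$. At $W'$, let $M\to\infty$. Then $\gamma'\to0$ and $p'\to1$, so $a_i'\to0$ and $u_i'\to1/(n+1)$. By \eqref{eq:Y},
\begin{equation}\label{eq:after}
R'\to\frac{nW'}{(n+1)^2},\qquad\CS'\to0.
\end{equation}
Thus $\SW/\SW'\to(n+1)^2s(3-s)/(8r)$. As $W'\downarrow W_0$ we have $s\to2r/(2r+n-1)$, and this expression tends to $B_n(r)$.

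To approach the ratio $1$, fix $m$ and $M$ and let $W\to\infty$. All latencies tend to zero, so $X_S,X_S'\to Q_S$ by Lemma~\ref{lem:basic}(b). Hence $\SW$ and $\SW'$ have the same positive limit.

\smallskip
{\it Upper bound}: Scale so that $W=1$. Let $\rho'=Y'/r$, and define
\begin{equation}\label{eq:vars}
\begin{gathered}
v=\frac{(n+1)\rho'}n,\qquad z=\frac1{1+\eps v},\\
c=1-\frac{2v}{n+1},\qquad\varphi=\Bigl(1-\frac{2nv}{n+1}\Bigr)_+^2,
\end{gathered}
\end{equation}
where $t_+=\max\{t,0\}$. Lemma~\ref{lem:basic}(a) gives $c=1-2\rho'/n\ge0$.

We first compare the numbers of users. Since $\bx'$ is maximal, for every $t\ge0$,
\[
\frac{Y'}2\ge\Phi_r(t\bx)=tY-\frac{t^2}2\Bigl(D+\frac{C+E}r\Bigr).
\]
Optimizing $t$, and then using \eqref{eq:Y} and $C+E\ge2Y^2/n$, we get
\[
\frac1{Y'}\le\frac{D+(C+E)/r}{Y^2}\le\frac1Y-\frac2n\Bigl(1-\frac1r\Bigr).
\]
As $2(1-1/r)Y'/n=\eps v$, this says that
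\begin{equation}\label{eq:users}
Y\le zY'.
\end{equation}
Also $2Y'/n=\eps v+2v/(n+1)=1/z-c$, so
\begin{equation}\label{eq:cz}
2zY'/n=1-cz\le1.
\end{equation}

Next we compare $H$ and $H'$. Lemma~\ref{lem:basic}(b) and $l_S'\le\rho'$ give
\[
X_S'\ge(1-2\rho')_+Q_S\ge(1-2\rho')_+X_S,
\]
and therefore $H'\ge\varphi H$. By Lemma~\ref{lem:basic}(e) at bandwidth $r$,
\begin{equation}\label{eq:low}
\SW'-\varphi H\ge Y'\,\frac{n+2-nv}{2(n+1)}.
\end{equation}
At bandwidth $1$, parts (d) and (e) give $\SW-\varphi H\le f(Y)$, where
\[
f(t)=\kappa t-\frac{t^2}{n(n+1)}+(1-\varphi)\eta\Bigl(t-\frac{2t^2}n\Bigr).
\]
On $[0,n/2]$ the derivative of $f$ is at least $\kappa-\frac1{n+1}-\eta=\frac14$. So $f(Y)\le f(zY')$ by \eqref{eq:users} and \eqref{eq:cz}. Again by \eqref{eq:cz},
\[
f(zY')=zY'\Bigl[\kappa-\frac{1-cz}{2(n+1)}+(1-\varphi)\eta cz\Bigr].
\]
Since $\kappa-\frac1{2(n+1)}=\frac12$ and $\eta+\frac1{2(n+1)}=\frac14$, we obtain
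\begin{equation}\label{eq:up}
\SW-\varphi H\le Y'\Bigl[\frac z2+\Bigl(\frac14-\varphi\eta\Bigr)cz^2\Bigr].
\end{equation}

{\it Case $v\ge1$}: Here $\varphi=0$, $z\le1/(1+\eps)$, and $0\le c\le(n-1)/(n+1)$. By \eqref{eq:up}, \eqref{eq:beta}, and Lemma~\ref{lem:basic}(c),
\[
\SW\le\beta(\eps)\frac{Y'}{n+1}\le\beta(\eps)\,\SW'.
\]

{\it Case $v<1$}: Put $b=\max\{1,\beta(\eps)\}$. The following scalar inequality compares \eqref{eq:up} with \eqref{eq:low}.

\begin{lemma}\label{lem:scalar}
For $\eps\ge0$ and $0\le v\le1$, with $z,c,\varphi$ as in \eqref{eq:vars},
\[
\frac z2+\Bigl(\frac14-\varphi\eta\Bigr)cz^2\le b\,\frac{n+2-nv}{2(n+1)}.
\]
\end{lemma}
\begin{proof}
For fixed $v$ the left side is nonincreasing in $\eps$, because $\varphi\eta<\frac14$. The right side is constant for $\eps\ge\eps^\star$. We may thus assume $\eps\le\eps^\star$, so that $b=\beta(\eps)\ge1$. Note that $\eps^\star<n/2$, since $\beta(n/2)=(n^2+4n+1)/(n+2)^2<1$.

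Multiplying by $4(n+1)/z^2$, we must show that
\begin{align*}
G={}&2b(n+2-nv)(1+\eps v)^2+(n-1)\varphi c\\
&-\bigl[2(n+1)(1+\eps v)+n+1-2v\bigr]
\end{align*}
is nonnegative. The square bracket is affine in $v$. It equals $3(n+1)$ at $v=0$ and, by \eqref{eq:beta}, $4b(1+\eps)^2$ at $v=1$. Hence it equals
\[
3(n+1)(1-v)+4bv(1+\eps)^2.
\]
Use $n+2-nv=2+n(1-v)$, the inequality $c\ge1-v$, and the identity
\[
(1+\eps v)^2-v(1+\eps)^2=(1-v)(1-\eps^2v).
\]
These give $G\ge(1-v)G_1$, where
\begin{align*}
G_1={}&b\bigl[2n(1+\eps v)^2+4-4\eps^2v\bigr]\\
&+(n-1)\varphi-3(n+1)\\
\ge{}&b\bigl[2n+4+4v\eps(n-\eps)\bigr]\\
&+(n-1)\varphi-3(n+1).
\end{align*}
There is a number $\eps_0\in(0,n/2)$ with
\[
\beta(\eps_0)\ge\frac{3(n+1)}{2n+4},\qquad\eps_0(n-\eps_0)\ge\frac{n(n-1)}{n+1}.
\]
For $n=2$ take $\eps_0=\frac49$, where these read $\frac{783}{676}\ge\frac98$ and $\frac{56}{81}\ge\frac23$. For $n=3$ take $\eps_0=\frac23$, where they read $\frac{69}{50}\ge\frac65$ and $\frac{14}9\ge\frac32$. For $n\ge4$ take $\eps_0=1$. Then $\beta(1)=(5n+3)/16$, the first inequality reduces to $5n^2-11n-18\ge0$, and the second is immediate.

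If $\eps\le\eps_0$, then $G_1\ge b(2n+4)-3(n+1)\ge0$. If $\eps_0<\eps\le\eps^\star$, then $\eps(n-\eps)\ge n(n-1)/(n+1)$. Together with $b\ge1$ and $\varphi\ge1-4nv/(n+1)$, this cancels the terms in $v$ and leaves
\[
G_1\ge(2n+4)+(n-1)-3(n+1)=0.\qedhere
\]
\end{proof}

Combining \eqref{eq:up}, Lemma~\ref{lem:scalar}, and \eqref{eq:low} gives
\[
\SW-\varphi H\le b\,(\SW'-\varphi H).
\]
As $b\ge1$ and $\varphi H\ge0$, this implies \eqref{eq:main}.
\end{proof}

By Lemma~\ref{lem:star}(b), maximality is no restriction in the model of \cite{mu}. There $B_2(1)=7/4$ and $r_2^\star=(5+3\sqrt{13})/8<2$. For large $n$ we have $r_n^\star=n(n+1)/4+O(1)$.

The loss requires differences in coverage. If the only sub-market is the common one, then $Y=\frac n{n+1}(1/M+1/W)^{-1}$, $R=Y/(n+1)$, and $\CS=Y^2/(2M)$, and all three increase with $W$.

\subsection{Revenue and Consumer Surplus}
When there are several equilibria, the SPs need not find a maximal one. Say that the equilibrium $\bx'$ is \emph{reachable} from $\bx$ if it is the last point, or the limit, of a sequence of profitable unilateral moves that starts at $\bx$ and takes place at bandwidth $W'$.

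\begin{theorem}[Worst case over all expansions]\label{thm:reach}
Let $W'>W$, and suppose $\bx'$ is maximal or reachable from $\bx$. Then $Y'>Y$ and
\[
R\le\frac{n+1}2\,R',\qquad\SW\le\frac{3n+1}4\,\SW'.
\]
Both constants are best possible, and $\CS/\CS'$ is unbounded for every fixed $n\ge2$ and $r>1$. These last statements hold even among markets with unique equilibria.
\end{theorem}
\begin{proof}
Either hypothesis gives $\Phi_{W'}(\bx')\ge\Phi_{W'}(\bx)$. Since $E>0$, we also have $\Phi_{W'}(\bx)>\Phi_W(\bx)$. Thus $Y'>Y$, and the revenue bound follows from Lemma~\ref{lem:basic}(c).

For welfare, scale so that $W=1$. Parts (d) and (e) of Lemma~\ref{lem:basic} give $\SW\le\frac34Y-Y^2/(2n)$, which is increasing in $Y$ on $[0,n/2]$. The number $t=\max\{Y,\rho'\}$ is at most both $n/2$ and $Y'$. Hence
\[
\SW\le t\Bigl(\frac34-\frac t{2n}\Bigr)\le Y'\Bigl(\frac34-\frac{\rho'}{2n}\Bigr).
\]
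If $\rho'\ge n/(n+1)$, this is at most $\frac{3n+1}4\,Y'/(n+1)$, and Lemma~\ref{lem:basic}(c) finishes the bound. Otherwise use Lemma~\ref{lem:basic}(e) and
\[
\frac34-\frac{\rho'}{2n}\le\frac{3n+1}4\Bigl(\kappa-\frac{\rho'}2\Bigr).
\]
This affine inequality holds at $\rho'=0$ and is an equality at $\rho'=n/(n+1)$, so it holds in between.

For the lower bounds, use \eqref{eq:before} and \eqref{eq:after}. There $\CS$ is positive and fixed while $\CS'\to0$. The ratios $R/R'$ and $\SW/\SW'$ approach $(n+1)^2/(2(2r+n-1))$ and $B_n(r)$, which tend to the stated constants as $r\downarrow1$.
\end{proof}

\subsection{Arbitrary Equilibria}
We now drop every assumption on which equilibria are played, and replace $n$ by a local parameter. Let $\Gamma_{ij}=1$ if some sub-market of SP $i$ intersects some sub-market of SP $j$, and $\Gamma_{ij}=0$ otherwise. The case $i=j$ is included. Let $\lambda$ be the spectral radius of $\Gamma$. It is at most the largest row sum, so it stays bounded in a network of any size in which each SP can interfere with a bounded number of others.

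\begin{theorem}[A local bound]\label{thm:local}
For $r\ge1$, any equilibria at $W$ and $rW$ satisfy
\[
\SW\le\max\Bigl\{1,\frac{9\lambda^2}{4r}\Bigr\}\,\SW'.
\]
For every even $n\ge4$ and every $r\ge1$, there are markets with $\lambda=n$ and pairs of equilibria for which $\SW/\SW'$ is arbitrarily close to $(n+2)^2/(36r)$.
\end{theorem}
\begin{proof}
{\it Upper bound}: Scale so that $W=1$. By convexity of the square and Lemma~\ref{lem:basic}(b),
\begin{align*}
X_S^2-X_S'^2&\le2X_S(X_S-X_S')\\
&\le2X_S(X_S-Q_S+2Q_Sl_S').
\end{align*}
Since $\frac12\le\theta_S\le\frac34$ and $X_S\le Q_S$, it follows that
\[
\theta_S\frac{X_S^2-X_S'^2}{Q_S}\le3X_Sl_S'-\Bigl(X_S-\frac{X_S^2}{Q_S}\Bigr).
\]
The terms in parentheses sum to $Y-D+V=C+E+V$. So \eqref{eq:sw1} and $V'\ge0$ give
\[
\SW-\SW'\le3\sum_SX_Sl_S'-C-E'.
\]
Grouping users by their SP,
\[
\sum_SX_Sl_S'\le\frac1r\sum_{i,j}\Gamma_{ij}y_iy_j'\le\lambda\sqrt{EE'/r}.
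\]
Using $C\ge E$ and completing the square in $\sqrt E$, we obtain
\[
\SW-\SW'\le\Bigl(\frac{9\lambda^2}{4r}-1\Bigr)E'.
\]
The bound follows because $0\le E'\le\SW'$.

{\it Lower bound}: Let $n=2h$. Take as sub-markets the two halves $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$ and the $h$ pairs $\{j,h+j\}$, each of mass $M$. Each pair meets each half, so every entry of $\Gamma$ is $1$ and $\lambda=n$.

At $W$, let each SP serve $[3(1/M+1/W)]^{-1}$ users in its pair and none in its half. Then \eqref{eq:kkt} is an equality on the pairs. On the halves its left side tends to $(2h+1)/3>1$ as $M\to\infty$.

At $W'$, let each SP serve $[(h+1)(1/M+1/W')]^{-1}$ users in its half and none in its pair. Then \eqref{eq:kkt} is an equality on the halves. On the pairs its left side tends to $(2h+1)/(h+1)>1$.

Both profiles are therefore equilibria for large $M$. By \eqref{eq:Y} their welfare tends to $nW/9$ and $nrW/(h+1)^2$, respectively. The ratio of these limits is $(n+2)^2/(36r)$.
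\end{proof}

For even $n\ge24$ and $r$ close to $1$, this example exceeds $(3n+1)/4$. The conditions on $\bx'$ in Theorems~\ref{thm:main} and~\ref{thm:reach} therefore cannot be removed.

\section{Numerical Results}
The values in this section are evaluations of the closed forms above.

\subsection{Worst-Case Welfare}
Table~\ref{tab:bounds} illustrates Theorem~\ref{thm:main}. Doubling the band removes the welfare paradox for two SPs, but not for three. With twenty SPs, doubling can be nearly as harmful as the worst small expansion.

\begin{table}[ht]
\centering
\caption{Worst-case $\SW/\SW'$ for maximal $\bx'$, and the threshold $r_n^\star$}
\label{tab:bounds}
\begin{tabular}{c|ccccc}
$n$&2&3&5&10&20\\\hline
$r\downarrow1$&1.75&2.50&4.00&7.75&15.25\\
$r=2$&1&1.56&2.81&6.26&13.55\\\hline
$r_n^\star$&1.98&3.45&7.91&27.85&105.31
\end{tabular}
\end{table}

\subsection{A Market with Two SPs}
Table~\ref{tab:example} shows an instance of the model of \cite{mu} with dedicated masses $0.01$ and overlap $0.98$, so that $W_0=0.005$. Widening the band by $20\%$ from $W_0$ raises the number of users by $19\%$. It lowers welfare by $31\%$ and consumer surplus by about $97\%$. After a doubling, welfare exceeds its original level, as Theorem~\ref{thm:main} requires. Consumer surplus remains below a tenth of its original level.

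\begin{table}[ht]
\centering
\caption{Equilibrium outcomes, all in units of $10^{-3}$}
\label{tab:example}
\begin{tabular}{c|cccc}
$W$&$Y$&$R$&$\CS$&$\SW$\\\hline
5&3.333&1.667&0.278&1.944\\
6&3.978&1.331&0.010&1.340\\
8&5.292&1.766&0.014&1.780\\
10&6.601&2.202&0.022&2.224
\end{tabular}
\end{table}

\section{Conclusions}
For linear Cournot markets with overlapping coverage, we determined the exact worst-case welfare effect of multiplying the shared bandwidth by any factor $r>1$, provided the new equilibrium is maximal. With two SPs this condition is automatic. The loss is then at most $3/7$, and doubling the band is always safe for welfare. With $n$ SPs, welfare can be divided by nearly $(3n+1)/4$, and a guarantee against loss requires an expansion of about $n^2/4$. In these examples the number of users rises while welfare falls, so growth in subscriptions does not show that an expansion was beneficial. For arbitrary equilibria we determined the order of the worst case but not its constant. That constant, and the behavior under nonlinear demand or latency, remain open.

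\end{document}
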